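# A short proof of finite termination for a global algorithm for nonlinear mixed-integer bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the finite termination theorem of Mitsos (J Glob Optim 47:557–582, 2010) for nonconvex mixed-integer bilevel programs. The assumptions on the problem are the original ones: bounded host sets, continuous functions and, if some upper-level variable is continuous, near-optimal lower-level Slater points. The whole original range of tolerances is covered. The proof extracts one convergent subsequence and needs no lemmas and no results from parametric optimization. Two conditions that the original proof uses tacitly are made explicit. The interval extensions must converge, and the auxiliary problem that generates Slater points must be posed with positive slack and solved exactly. Exact solution is relaxed here to any fixed relative accuracy. An example shows that the theorem is false if the auxiliary problem is solved only to the prescribed absolute tolerance.

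**Keywords** Bilevel program · Nonconvex · Global optimization · Mixed-integer · Finite termination

## 1 Introduction

In a bilevel program some of the variables are required to solve a second optimization problem, parametrized by the remaining ones. The programs studied here have the form

$$
\begin{aligned}
f^{u,*}=\inf_{p\in Z^u,\;q\in Z^l}\ & f^u(p,q)\\
\text{s.t. }\ & g^u(p,q)\le 0,\\
& q\in\arg\min_{m\in Z^l}\{f^l(p,m):\ g^{l,1}(p,m)\le 0,\ g^{l,2}(m)\le 0\}.
\end{aligned}\tag{1}
$$

The upper-level variables $p=(x^u,y^u)$ and the lower-level variables $q=(x^l,y^l)$ each have continuous components $x$ and integer components $y$. No convexity is assumed. Ties in the lower-level program are resolved in favor of the upper level, which is the optimistic formulation [3].

Mitsos, Lemonidis and Barton [10] gave a deterministic algorithm for continuous programs with a nonconvex lower level, and Mitsos [9] extended it to (1). Djelassi, Glass and Mitsos [4] developed a further extension for coupling equality constraints. Solvers based on this type of adaptive discretization are collected in [7]. Kleniati and Adjiman [8] proved finite convergence of a different, branch-and-bound method under smoothness and regularity assumptions.

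The main result of [9], its Theorem 1, is that the algorithm terminates finitely. The proof follows the outline of [10] and rests on four lemmas:

- continuity of the lower-level optimal value, proved with a theorem of Bank et al. [1];
- existence of a minimum of (1);
- a uniform radius within which the generated Slater points stay feasible;
- a packing lemma.

A further argument with three radii then combines these.

In this article the theorem is proved without any of the four lemmas. In an infinite run, the boxes on which the cuts are enforced would have to shrink to a point along a subsequence. The generated Slater points would then lose their strict feasibility in the limit. A single Slater point at that limit shows that they do not.

The assumptions on (1) are those of [9]. The requirements on the subproblems are stated as Conditions A and B in Sect. 3. Both hold in the setting of the original proof, which relies on convergent interval bounds and treats the auxiliary problem as exactly posed and solved. The algorithm listing in [9] can also be read as allowing an absolute error in that problem. Under this reading the theorem is false in general, as shown in Sect. 5.2.

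Several ingredients are known. Comparing an iterate with an earlier cut along a convergent subsequence goes back to Blankenship and Falk [2]. The relative accuracy in Condition B is modeled on Harwood, Papageorgiou and Trespalacios [6], who introduced such a condition to repair a method for semi-infinite programs. Harwood [5] considered testing an auxiliary problem against a Slater point of the limit, in the setting of generalized semi-infinite programs. There the test fails, because that point can be infeasible in the auxiliary problem. The contribution here is to show that the test succeeds for (1) and, combined with the last box rejected by the algorithm, yields the whole theorem. The extension in [4] is not treated, and its proof has not been compared with the present one.

Section 2 contains the definitions and assumptions. Sections 3 and 4 recall the two bounding procedures. Section 5 gives the algorithm, the proof and the example, and Sect. 6 concludes.

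## 2 Definitions and assumptions

**Definition 1** (*Lower-level quantities*) Let
$$
\gamma(p,q)=\max_i g_i^{l,1}(p,q),\qquad Q=\{q\in Z^l: g^{l,2}(q)\le 0\},
$$
with $\gamma\equiv-1$ if there are no constraints $g^{l,1}$. A point $q\in Q$ is *lower-level feasible* at $p$ if $\gamma(p,q)\le0$, and a *Slater point* at $p$ if $\gamma(p,q)<0$. The infimum of $f^l(p,\cdot)$ over the lower-level feasible points is denoted $f^{l,*}(p)$.

**Definition 2** (*Relaxed feasible set*) Let
$$
\Omega=\{(p,q)\in Z^u\times Q:\ g^u(p,q)\le0,\ \gamma(p,q)\le0\}.
$$

An infimum over the empty set is $+\infty$. Solving a problem *to $\eta$-optimality* means either detecting infeasibility, or returning a feasible point and a lower bound on the optimal value that is within $\eta$ of the objective value of that point. The tolerance $\eta$ is called $\varepsilon_{\mathrm{MINLP}}$ in [9].

### 2.1 Assumptions

The following are Assumptions 1–3 of [9] in the present notation. The number of continuous upper-level variables is $n_x^u$.

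**Assumption 1** (*Host sets*) Each of $Z^u$ and $Z^l$ is the product of a compact real box and the set of integer points of a compact box with integer bounds.

**Assumption 2** (*Continuity*) For fixed values of the integer variables, all functions in (1) are continuous.

Thus all functions, including $\gamma$, are continuous on the compact set $Z^u\times Z^l$, and $Q$ and $\Omega$ are compact.

**Assumption 3** (*Slater points*) If $n_x^u>0$, there is $\bar\varepsilon_f^u>0$ with the following property. For every $(p,q)$ in
$$
S=\{(p,q)\in\Omega:\ f^u(p,q)\le f^{u,*}+\bar\varepsilon_f^u\}
$$
and every $\varepsilon>0$, some Slater point $\tilde q$ at $p$ satisfies $f^l(p,\tilde q)\le f^{l,*}(p)+\varepsilon$.

If $n_x^u=0$ nothing is assumed, and $\bar\varepsilon_f^u=+\infty$ is used. In both cases $S$ is compact. Program (1) may be infeasible, in which case $S=\Omega$.

## 3 Lower bounding procedure

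Each iteration $j$ produces a box $B_j\subset Z^u$ and a point $s_j$ that is lower-level feasible at every $p\in B_j$. The lower bounding problem of iteration $k$ is

$$
\begin{aligned}
\min_{(p,q)\in\Omega}\ & f^u(p,q)\\
\text{s.t. }\ & p\in\operatorname{int}B_j\ \Rightarrow\ f^l(p,q)\le f^l(p,s_j),\qquad j<k.
\end{aligned}\tag{2}
$$

Interiors are taken relative to $Z^u$, so they include the faces shared with the host set and impose no restriction on the integer components. A feasible point of (1) with $p\in B_j$ satisfies $f^l(p,q)=f^{l,*}(p)\le f^l(p,s_j)$. Hence (2) is a relaxation of (1). Its solution to $\eta$-optimality gives a point $(p_k,q_k)$ and a bound $\mathrm{LBD}_k\le f^{u,*}$.

The next pair $(B_k,s_k)$ is built in three steps. First, the lower-level program at $p_k$ is solved to $\eta$-optimality, which gives a number $\ell_k$ with
$$
\ell_k\le f^{l,*}(p_k)\le \ell_k+\eta. \tag{3}
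$$

Second, $s_k$ is obtained from the auxiliary problem
$$
\psi_k^*=\min\{\gamma(p_k,s):\ s\in Q,\ f^l(p_k,s)\le a_k\}. \tag{4}
$$
Here $a_k$ is the lower-level optimal value, or an estimate of it, plus a tolerance $\varepsilon_{f2}^l$. Condition B below makes this precise.

Third, a box is chosen. Let $w_i$ be the width of $Z^u$ in coordinate $i$, and let $d\in(0,1]$. Take the interval of length $dw_i$ centered at $p_i$, and shift it back into the host interval if it protrudes. In integer coordinates round its endpoints inward. The points of $Z^u$ in the product of these intervals form the box $B(p,d)$.

Write $\|p\|=\max_i|p_i|/w_i$, omitting coordinates with $w_i=0$. The box has diameter at most $d$. Shifting and rounding remove no point of $Z^u$ from the centered intervals, so
$$
p'\in Z^u,\quad \|p'-p\|<d/2\quad\Longrightarrow\quad p'\in\operatorname{int}B(p,d). \tag{5}
$$
Let $\Gamma(B,s)$ be the upper bound for $\gamma(\cdot,s)$ on $B$ obtained by interval analysis over the convex hull of $B$.

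**Subroutine 1** (*Calculating $B_k$*) Try $d=1,\frac12,\frac14,\dots$ until $\Gamma(B(p_k,d),s_k)\le0$. Call the accepted value $d_k$, and set $B_k=B(p_k,d_k)$.

**Condition A** (*Convergent interval extension*) If $p_n\to p$ in $Z^u$, $s_n\to s$ in $Z^l$ and $d_n\to0$, then $\Gamma(B(p_n,d_n),s_n)\to\gamma(p,s)$.

This is the usual convergence property of interval extensions. It holds for natural extensions of expressions built from continuous elementary operations, provided they are defined on the boxes concerned [11]. It also holds for the exact maximum over the box. In [9] such convergence underlies both the finiteness of Subroutine 1 and the note following Lemma 3.

**Condition B** (*Auxiliary problem*) There are constants $\sigma>0$ and $\theta\in(0,1]$ such that, at every iteration,
$$
f^{l,*}(p_k)+\sigma\ \le\ a_k\ \le\ \ell_k+\eta+\varepsilon_{f2}^l, \tag{6}
$$
and $s_k$ is a feasible point of (4) with
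$$
\gamma(p_k,s_k)\le\theta\,\psi_k^*. \tag{7}
$$

The proof of Lemma 3 in [9] takes $a_k=f^{l,*}(p_k)+\varepsilon_{f2}^l$ and treats $s_k$ as an exact minimizer. This is the case $\sigma=\varepsilon_{f2}^l$, $\theta=1$. Inequality (6) also holds if $f^{l,*}(p_k)$ is replaced in this choice by the solver's incumbent value. If $\varepsilon_{f2}^l>\eta$, the lower bound $\ell_k$ may be used as well.

### 3.1 KKT-based tightening of the lower bounding problem

Optionally, the KKT conditions of the lower-level program with respect to $x^l$ are added to (2), with bounded multipliers. This requires a further assumption from [9].

**Assumption 4** (*KKT conditions*) For every $(p,x^l,y^l)\in\Omega$, the lower-level program with $p$ and $y^l$ fixed is differentiable, satisfies a constraint qualification, and admits multipliers within known bounds at its minimizers.

Every feasible point of (1) then satisfies the added conditions, so the tightened problem is still a relaxation. The proof below uses only that $\mathrm{LBD}_k\le f^{u,*}$ and that $(p_k,q_k)$ satisfies the constraints of (2), with objective value between $\mathrm{LBD}_k$ and $\mathrm{LBD}_k+\eta$. It therefore covers both variants.

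## 4 Upper bounding problem

Candidate solutions are sought at $p_k$, with a tolerance $\varepsilon_f^l$ on lower-level optimality:
$$
\begin{aligned}
\min_q\ & f^u(p_k,q)\\
\text{s.t. }\ & (p_k,q)\in\Omega,\qquad \mathrm{LBD}_k\le f^u(p_k,q),\\
& f^l(p_k,q)\le \ell_k+\varepsilon_f^l .
\end{aligned}\tag{8}
$$
A point $(p,q)\in\Omega$ with $f^l(p,q)\le f^{l,*}(p)+\varepsilon_f^l$ is called *$\varepsilon_f^l$-feasible*. By (3), every feasible point of (8) gives such a point.

## 5 Algorithm

**Algorithm 1** (Mitsos [9])

1. Set $\mathrm{UBD}=+\infty$ and $k=1$.
2. Solve (2), or its tightened form, to $\eta$-optimality. Stop if it is infeasible. Otherwise obtain $(p_k,q_k)$ and $\mathrm{LBD}_k$.
3. Stop if $\mathrm{LBD}_k\ge\mathrm{UBD}-\varepsilon_f^u$.
4. Solve the lower-level program at $p_k$ to $\eta$-optimality, obtaining $\ell_k$.
5. Obtain $s_k$ from (4) and $B_k$ from Subroutine 1.
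6. Solve (8) to $\eta$-optimality. If a point with objective value below UBD is returned, make it the incumbent and update UBD.
7. Stop if $\mathrm{LBD}_k\ge\mathrm{UBD}-\varepsilon_f^u$. Otherwise increase $k$ by one and return to Step 2.

### 5.1 Convergence proof

**Theorem 1** (Finite termination) *Let Assumptions 1–3 and Conditions A and B hold, together with Assumption 4 if the KKT-based tightening is used. If*
$$
0<\eta\le\min\{\varepsilon_f^u/2,\ \bar\varepsilon_f^u\},\qquad 0<\varepsilon_{f2}^l<\varepsilon_f^l-\eta, \tag{9}
$$
*then Algorithm 1 terminates finitely. On termination, either $\mathrm{UBD}=+\infty$ and (1) is infeasible, or the incumbent is $\varepsilon_f^l$-feasible and has objective value $\mathrm{UBD}\le f^{u,*}+\varepsilon_f^u$.*

The statement in [9] also lists $\eta\le\varepsilon_{f1}^l$, where $\varepsilon_{f1}^l$ is the quantity called $\varepsilon$ in Assumption 3. That restriction is not needed.

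In outline, part (i) of the proof checks that each iteration can be completed. Part (ii) takes a limit point of a supposed infinite run. Parts (iii) and (iv) then obtain opposite signs for $\gamma$ at that point.

*Proof* (i) *Each iteration is finite.* Suppose iteration $k$ reaches Step 4. Since
$$
f^u(p_k,q_k)\le\mathrm{LBD}_k+\eta\le f^{u,*}+\bar\varepsilon_f^u,
$$
the point $(p_k,q_k)$ lies in $S$. The lower-level program at $p_k$ has the feasible point $q_k$, so by compactness it has a minimizer $m_k$. By (6), any $s\in Q$ with $f^l(p_k,s)\le f^l(p_k,m_k)+\sigma$ is feasible in (4). Hence (7) gives
$$
s\in Q,\quad f^l(p_k,s)\le f^l(p_k,m_k)+\sigma\quad\Longrightarrow\quad\gamma(p_k,s_k)\le\theta\,\gamma(p_k,s). \tag{10}
$$

If $n_x^u>0$, Assumption 3 supplies such an $s$ with $\gamma(p_k,s)<0$. Then $\gamma(p_k,s_k)<0$, and Subroutine 1 stops by Condition A. If $n_x^u=0$, the choice $s=m_k$ gives $\gamma(p_k,s_k)\le0$. For small $d$ the box is $\{p_k\}$, on which $\Gamma$ is exact by Condition A, so the subroutine again stops.

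(ii) *An infinite run has a fixed gap.* Suppose the algorithm never stops. If $q_k$ were feasible in (8), Step 6 would give
$$
\mathrm{UBD}\le f^u(p_k,q_k)+\eta\le\mathrm{LBD}_k+2\eta\le\mathrm{LBD}_k+\varepsilon_f^u,
$$
and Step 7 would stop. So $q_k$ violates a constraint of (8), and this can only be the last one. Put $\tau=\varepsilon_f^l-\eta-\varepsilon_{f2}^l>0$. By (6), for every $k$,
$$
f^l(p_k,q_k)>\ell_k+\varepsilon_f^l\ge a_k+\tau\ge f^l(p_k,s_k)+\tau. \tag{11}
$$
By compactness, choose a subsequence along which
$$
(p_k,q_k,s_k,m_k)\to(\bar p,\bar q,\bar s,\bar m).
$$
From now on $k$ runs through this subsequence, and $k'$ denotes its next index after $k$.

(iii) *The boxes shrink.* By continuity and (11),
$$
f^l(p_{k'},q_{k'})-f^l(p_{k'},s_k)\ \longrightarrow\ f^l(\bar p,\bar q)-f^l(\bar p,\bar s)\ge\tau>0.
$$
The point $(p_{k'},q_{k'})$ satisfies the logical constraint of (2) with $j=k$. For large $k$ it follows that $p_{k'}\notin\operatorname{int}B_k$, and (5) gives
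$$
0<d_k\le2\|p_{k'}-p_k\|\to0 .
$$
If $n_x^u=0$, then $Z^u$ is finite and $p_{k'}=p_k$ for large $k$, which is already a contradiction. So let $n_x^u>0$. For large $k$ the accepted value satisfies $d_k<1$, so Subroutine 1 tried $2d_k$ and rejected it. Thus $\Gamma(B(p_k,2d_k),s_k)>0$, and Condition A yields
$$
\gamma(\bar p,\bar s)\ge0. \tag{12}
$$

(iv) *A Slater point at the limit contradicts (12).* By closedness, $(\bar p,\bar q)\in S$ and $\bar m$ is lower-level feasible at $\bar p$. Assumption 3 therefore gives $\tilde q\in Q$ with $\gamma(\bar p,\tilde q)<0$ and
$$
f^l(\bar p,\tilde q)<f^{l,*}(\bar p)+\sigma\le f^l(\bar p,\bar m)+\sigma .
$$
By continuity, $f^l(p_k,\tilde q)<f^l(p_k,m_k)+\sigma$ for large $k$, so (10) applies with $s=\tilde q$. In the limit,
$$
\gamma(\bar p,\bar s)\le\theta\,\gamma(\bar p,\tilde q)<0,
$$
contrary to (12). Hence the algorithm stops.

It remains to check the output. A stop in Step 2 means that (1) is infeasible, so $f^{u,*}=+\infty$. A stop in Step 3 or 7 means that UBD is finite and $\mathrm{UBD}\le\mathrm{LBD}_k+\varepsilon_f^u\le f^{u,*}+\varepsilon_f^u$. Every incumbent is $\varepsilon_f^l$-feasible by Sect. 4. ∎

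The halving in Subroutine 1 is not essential. For any fixed sequence of trial values in $(0,1]$ decreasing to zero, replace $2d_k$ in part (iii) by the trial value preceding $d_k$.

### 5.2 Illustrative example

Step 4 of the listing in [9] records the lower bound $\ell_k$, and Step 5 asks only for an $\eta$-optimal solution of (4). The following example shows that these instructions alone do not ensure termination, and that neither half of Condition B can be dropped. It is in the spirit of the counterexamples in [5, 6].

**Example 5.1** Take tolerances satisfying (9) with $\varepsilon_f^u,\varepsilon_f^l\le\frac12$. Put $c=\eta/\varepsilon_{f2}^l$, and consider
$$
\min_{p\in[0,1],\;q\in[0,2]}\ p-q\qquad\text{s.t.}\quad q\in\arg\min_{m\in[0,2]}\{m:\ c\,(p-m)\le0\}.
$$
Here $f^{l,*}(p)=p$ and $f^{u,*}=0$. Assumptions 1–3 hold with any $\bar\varepsilon_f^u$, and the natural interval extension is exact. Let (2) be used without tightening and solved exactly, so that $(p_1,q_1)=(0,2)$.

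(a) *No slack.* Let $\varepsilon_{f2}^l\le\eta$, let Step 4 return the admissible bound $\ell_1=-\eta$, and set $a_1=\ell_1+\varepsilon_{f2}^l\le0$. Then (4) is infeasible or has the single feasible point $s_1=0$. In the second case $\Gamma(B(0,d),0)=cd>0$ for every $d$, so Subroutine 1 never stops.

(b) *Absolute accuracy.* Now let $\ell_k=p_k$ and $a_k=p_k+\varepsilon_{f2}^l$, so that $\psi_k^*=-\eta$. The point
$$
s_k=p_k+2^{-k}\varepsilon_{f2}^l
$$
is $\eta$-optimal in (4), and is even a Slater point. Suppose it is returned. Then $B_k\subset[0,s_k]$.

Set $t_1=0$ and $t_{k+1}=\max\{t_k,s_k\}$. As long as $t_k<1$, the point $t_k$ lies in the interior of no earlier box, so $(t_k,2)$ is feasible in (2). Optimality of $(p_k,q_k)$ gives $p_k\le t_k$, and hence $t_{k+1}\le t_k+2^{-k}\varepsilon_{f2}^l$. By induction, $t_k<\varepsilon_{f2}^l<\frac12$ for all $k$.

Consequently $\mathrm{LBD}_k\le t_k-2<-\frac32$, whereas (8) forces $\mathrm{UBD}\ge-\varepsilon_f^l\ge-\frac12$. The algorithm never stops.

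**Remark** If $n_x^u>0$, the literal instructions do suffice once $\eta$ satisfies (9) and is also below a threshold depending on the instance and on $\varepsilon_{f2}^l$. To see this, consider
$$
\phi(p,m)=\min_{s\in Q}\ \max\{\gamma(p,s),\ f^l(p,s)-f^l(p,m)-\varepsilon_{f2}^l/2\}.
$$
This function is continuous, because $Q$ is a fixed compact set. The pairs $(p,m)$ with $m$ lower-level feasible at $p$ and $(p,q)\in S$ for some $q$ form a compact set. Assumption 3 makes $\phi$ negative on that set, so $\phi\le-\mu$ there for some $\mu>0$.

Now let $\eta\le\frac12\min\{\mu,\varepsilon_{f2}^l\}$ and $a_k=\ell_k+\varepsilon_{f2}^l$. Then (6) holds with $\sigma=\varepsilon_{f2}^l/2$, and $\phi(p_k,m_k)\le-\mu$ gives $\psi_k^*\le-\mu$. Every $\eta$-optimal point of (4) therefore satisfies (7) with $\theta=\frac12$, and Theorem 1 applies.

## 6 Conclusions

Finite termination of the algorithm of [9] was derived from one convergent subsequence, under the original assumptions on the problem and the explicit Conditions A and B. The same argument covers both lower bounding problems, infeasible instances and purely integer upper levels. Each hypothesis has a single role. The tolerances give a fixed gap, Condition A turns shrinking boxes into a loss of strict feasibility, and Assumption 3 with Condition B excludes that loss.

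For implementations, the analysis suggests posing the auxiliary problem with the lower-level incumbent value and stopping it on a relative gap. It would be of interest to see whether the argument also shortens the analysis of the branching variant in [10] and of the extension in [4].
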